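# Chi-square tail bounds for rectangular type B uncertainty in proficiency testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laboratories combine normal and rectangular uncertainty components into a variance, and their results are then judged against normal or chi-square critical values. The usual justification is the central limit theorem, which gives no guarantee for a given uncertainty budget. We prove that this practice is conservative in the tail. Let $X\in\mathbb R^r$ be a linear function of independent centered normal and rectangular inputs, standardized by its known covariance matrix. Then $P(|X|>t)\le P(\chi^2_r>t^2)$ whenever $t^2\ge r+K\sqrt r$, where $K$ is an absolute constant that we do not compute. For $r=1$ the inequality holds for every $t\ge1.96$, and for $r=2,3$ it holds for $t^2\ge7$. The largest significance level up to which it holds tends to $1/2$ as $r\to\infty$. As a consequence, we obtain tests and confidence regions for laboratory bias that are valid, at these levels, for any number of replicas.

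**Keywords:** type B uncertainty, coverage factor, tail comparison, measurement error model, confidence region.

## 1. Introduction

Proficiency testing (PT) compares the results of participant laboratories with a reference value. Each difference is scaled by an uncertainty evaluated as prescribed in ISO GUM (1995); see Gleser (1998) for a statistical account. The measurement equation is linearized and the variances of its inputs are combined. An input known only to lie between two limits, such as the resolution of an instrument, receives a rectangular distribution. This is the standard type B evaluation.

Aoki, Leão, Bustamante and Vilca Labra (2020) brought these variances into a multivariate PT model, in which one item is measured at several levels. They took the errors to be normal and independent, and derived chi-square limits for Wald statistics as the number of replicas grows. A type B error, however, is often common to all the replicas. Replication then neither removes it nor makes it normal. The same difficulty affects every certificate that attaches a coverage of about 95% to the factor $k=2$.

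The question is therefore whether normal theory is safe for such errors. If $X\in\mathbb R^r$ is a standardized linear function of independent normal and rectangular inputs, we ask whether
$$P(|X|>t)\le P(\chi^2_r>t^2)\tag{1}$$
for all budgets at once.

Known comparisons carry a multiplicative constant. For random signs, Pinelis (1994) obtained the constant $2e^3/9$ in every dimension, and Bentkus and Dzindzalieta (2015) found the best constant, about 3.18, for $r=1$. For rectangular inputs, Latała and Oleszkiewicz (1995) compared expectations of sufficiently convex functions. The closest result is that of He, Tkocz and Wyczesany (2023): for $r=1$, the best constant valid for all $t$ is $1.345\ldots$ This guarantees 93.9% coverage at $k=2$. No constant above one can certify the nominal level, and we know of no earlier result with constant one that is uniform over budgets.

Our first goal is to prove (1). We obtain explicit thresholds for $r\le3$, and a range of significance levels that is free of the dimension, the number of inputs and their sensitivity coefficients. Since a budget may be arbitrarily close to normal, there is no fixed margin to spend. Every error term must be small relative to the departure from normality.

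Our second goal is to apply (1) to the PT model, replacing a large-sample approximation by a finite-sample guarantee.

We borrow three ideas. Induction on the number of inputs comes from Bobkov, Götze and Houdré (2001) and was also used by He, Tkocz and Wyczesany. The reduction of products of characteristic functions to one-variable estimates follows Ball (1986, 1989). The use of the zeros of the moment generating function follows Newman (1975).

Section 2 describes the model and Section 3 develops the tail comparisons. Section 4 derives tests and confidence regions, which Section 5 applies to the engine data of Aoki et al. Section 6 discusses the results. The two longer proofs are in the appendices.

## 2. The model

Laboratory $i=1,\dots,p$ measures the item $n_i$ times at each level $j=1,\dots,m$, and reports
$$Y_{ijk}=\alpha_i+\beta_ix_j+e_{ijk}.\tag{2}$$
Here $x_j$ is the true value, fixed or random, and $\alpha_i,\beta_i$ are the additive and multiplicative biases. The reference laboratory has $\alpha_1=0$ and $\beta_1=1$.

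We call a random vector a *budget* if it has the form
$$X=\sum_{i=1}^Nv_iU_i+\Gamma,$$
where the $v_i$ are fixed vectors, the $U_i$ are uniform on $[-\sqrt3,\sqrt3]$, $\Gamma$ is centered normal, and all these variables are independent. Symmetric triangular and trapezoidal inputs are included, being sums of two rectangular ones. Linear images of budgets are budgets.

We assume that the vector of all errors in (2) is a budget with known covariance matrix. An input may be shared by any set of replicas, levels or laboratories.

A budget is *standard* if its covariance matrix is $I_r$, and *smooth* if $\Gamma$ is nondegenerate. A standard budget has a density. It is a weak limit of smooth standard budgets, and also of standard budgets with $\Gamma=0$. In proving (1) we may therefore restrict attention to either class.

We write a standard scalar budget as
$$S=\sum_{i=1}^Na_iu_i+\sigma_0G,\qquad \tfrac13\sum a_i^2+\sigma_0^2=1,$$
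with $a_i>0$, $u_i$ uniform on $[-1,1]$ and $G$ standard normal. Throughout, $a=\max a_i$ and $S=au+W$, where $W$ has variance $\sigma^2=1-a^2/3$. The normal density and upper tail are $\phi$ and $\bar\Phi$. The letters $c$ and $C$ denote positive absolute constants.

## 3. Finite sample theory

We begin by reducing (1) to scalar budgets. Put $I_j(S,t)=(-d/dt)^jP(S>t)$, so that $I_0$ is the tail and $I_1$ is the density.

**Lemma 3.1.** *Suppose that $I_j(S,s)\le I_j(G,s)$ for all $0\le j\le r/2$, all $s\ge t>0$ and all smooth standard scalar budgets. Then (1) holds for all standard budgets in $\mathbb R^r$.*

*Proof.* Let $X$ be smooth, and let $d$ be the odd number among $r,r+1$. Take $Z$ spherically symmetric in $\mathbb R^d$, with $|Z|$ distributed as $|X|$. Its first coordinate has the law of $B\,\theta^TX$, where $\theta$ is uniform on the unit sphere of $\mathbb R^r$ and the three factors are independent. Here $B=1$ if $d=r$, and $B^2\sim\mathrm{Beta}(r/2,1/2)$ otherwise.

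Let $\rho_k$ be the length of the first $k$ coordinates of $Z$, and $P_k(t)=P(\rho_k>t)$. Then $P_k(t)=E[1-(t/\rho_{k+2})^k]_+$, so $P_{k+2}=P_k-(t/k)P_k'$. This operation sends $t^jI_j$ to $(1-j/k)t^jI_j+t^{j+1}I_{j+1}/k$, and it commutes with dilations. Applying it for $k=1,3,\dots,d-2$ gives
$$P(|X|>t)=\sum_{j\le(d-1)/2}c_j\,E\big[(t/B)^jI_j(\theta^TX,t/B)\big],$$
where the expectation is over $(B,\theta)$ and $c_j>0$ depends only on $j$ and $d$. Each $\theta^TX$ is a smooth standard scalar budget, and $t/B\ge t$. The same formula holds for a normal vector. ∎

Let $z_*=1.95996\ldots$ be defined by $\bar\Phi(z_*)=0.025$.

**Theorem 3.1.** *A smooth standard scalar budget $S$ with density $f$ satisfies*

*(i) $f(t)\le\phi(t)$ for $t\ge\sqrt7$;*

*(ii) $P(S>t)\le\bar\Phi(t)$ for $t\ge z_*$;*

*(iii) $E(S-t)_+\le1.02\,E(G-t)_+$ for $t\ge1$.*

*Proof.* See Appendix A. ∎

Part (iii) is needed only for the induction. Parts (i) and (ii), with Lemma 3.1, give the following.

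**Corollary 3.1.** *Inequality (1) holds for every standard budget if $r=1$ and $t\ge z_*$, or if $r\in\{2,3\}$ and $t^2\ge7$.*

For general $r$ we use moment generating functions at complex arguments. Put $\operatorname{shc}w=(\sinh w)/w$ and $\mu(w)=\max\{|\operatorname{shc}w|,|e^{w^2/6}|\}$. For real $a_1,\dots,a_N$, Euler's product gives
$$\prod_i\operatorname{shc}(a_i\sqrt\zeta)\,e^{-a_i^2\zeta/6}=e^{-R(\zeta)},\qquad R(\zeta)=\sum_\omega\{\zeta\omega-\log(1+\zeta\omega)\},\tag{3}$$
where $\omega$ runs through the numbers $a_i^2/(k\pi)^2$, $k\ge1$.

**Lemma 3.2.** *(a) For complex $w$ and $w_i$,*
$$\mu(w)\le\frac{e^{(\Re w)^2/6}}{\sqrt{1+c(\Im w)^2}},\qquad\Big|\prod\operatorname{shc}w_i-\prod e^{w_i^2/6}\Big|\le C\sum|w_i|^4\prod\mu(w_i).$$
*(b) If $\zeta_0>0$ and $|\zeta-\zeta_0|\le\zeta_0/2$, then, with an absolute implied constant,*
$$1-e^{-R(\zeta)}=\big(1-e^{-R(\zeta_0)}\big)\big(1+O(|\zeta-\zeta_0|/\zeta_0)\big).$$

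*Proof.* (a) Write $w=x+iy$. The first bound is clear for $e^{w^2/6}$. For $|x|\ge6$ use $|\operatorname{shc}w|\le e^{|x|}/|w|$.

For $|x|\le6$, the ratio $\operatorname{shc}w/\operatorname{shc}x$ is the characteristic function of a tilted uniform law. Uniformly in $x$, its modulus is at most $1-cy^2$ near zero, is $O(1/|y|)$ at infinity, and stays away from one in between. Also $\operatorname{shc}x\le e^{x^2/6}$. This proves the first bound. The second follows by telescoping from $|\operatorname{shc}w-e^{w^2/6}|\le C|w|^4\mu(w)$.

(b) We have
$$R(\zeta)=\sum_\omega\int_0^1\frac{s\zeta^2\omega^2}{1+s\zeta\omega}\,ds,\qquad\zeta R'(\zeta)=\sum_\omega\frac{\zeta^2\omega^2}{1+\zeta\omega}.$$
On the disc, $|\arg\zeta|\le\pi/6$. Each integrand therefore has argument at most $\pi/3$ in absolute value, and modulus comparable to its value at $\zeta_0$. Thus $\Re R(\zeta)\ge cR(\zeta_0)$ and $|\zeta R'(\zeta)|\le CR(\zeta_0)$. Integrate the derivative of $e^{-R}$ from $\zeta_0$ to $\zeta$, and use $xe^{-cx}\le C(1-e^{-x})$ for $x\ge0$. ∎

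**Lemma 3.3.** *There is an absolute constant $C_0$ such that (1) holds for every standard budget when $t^2\ge C_0r$.*

*Proof.* By Lemma 3.1 it suffices to prove $I_j(S,t)\le I_j(G,t)$ for $t^2\ge L(j+1)$, with $L$ a large absolute constant. We use induction on $N$, the case $N=0$ being trivial.

Suppose first that $at\ge12$, and put $x=(t-a)/\sigma$. Then $x^2-t^2\ge a^2t^2/(6\sigma^2)$. For $j\ge1$ we have $I_j(G,s)=H_{j-1}(s)\phi(s)$, and the zeros of the Hermite polynomial $H_{j-1}$ lie in $(-2\sqrt j,2\sqrt j)$. Hence $I_j(G,s)$ is positive for $s\ge t$, with logarithmic derivative at most $-s/2$. This is also true for $j=0$. Conditioning on $u$ and applying the induction hypothesis to $W/\sigma$ gives
$$I_j(S,t)\le\sigma^{-j}I_j(G,x)\le I_j(G,t)\exp\Big(\frac{ja^2}{6\sigma^2}-\frac{a^2t^2}{24\sigma^2}\Big)\le I_j(G,t).$$

Suppose now that $at<12$. Let $\lambda\in[t/2,2t]$ be the larger root of $\lambda+(j-1)/\lambda=t$. Put $z=\lambda+iy$ and $\delta=1-e^{-R(\lambda^2)}$. By Laplace inversion, $I_j(G,t)-I_j(S,t)$ is a positive multiple of
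$$\int e^{-y^2/2+\eta(y)}\big(1-e^{-R(z^2)}\big)dy,\qquad\eta(y)=(j-1)\{\log(1+iy/\lambda)-iy/\lambda\}.$$
Here $|\eta(y)|\le2y^2/L$. By Lemma 3.2(b), the range $|y|\le\lambda/5$ contributes $\delta(\sqrt{2\pi}+o(1))$, uniformly as $L\to\infty$.

Since $a_i\lambda\le24$, we have $\sum(a_i\lambda)^4\le CR(\lambda^2)$. Lemma 3.2(a) and Bernoulli's inequality then yield
$$|Ee^{zS}-e^{z^2/2}|\le C\min\{1,R(\lambda^2)\}\,e^{\lambda^2/2}(1+y^2/\lambda^2)^{2-c\lambda^2}.$$
So the integrand is at most $C\delta(1+y^2/\lambda^2)^{2+j/2-c\lambda^2}$ in modulus, and the range $|y|>\lambda/5$ contributes $o(\delta)$. The integral is positive for large $L$. ∎

Lemma 3.3 covers only levels that are exponentially small in $r$. The main theorem removes this restriction.

**Theorem 3.2.** *For every $\varepsilon>0$ there is $r_0(\varepsilon)$ such that (1) holds for all standard budgets when $r\ge r_0(\varepsilon)$ and $t^2\ge r+\varepsilon\sqrt r$. Consequently, there is an absolute constant $K$ such that, in every dimension and for every standard budget,*
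$$P(|X|>t)\le P(\chi_r^2>t^2)\qquad\text{whenever }t^2\ge r+K\sqrt r.$$

*Proof.* The first assertion is proved in Appendix B. The second follows from it and Lemma 3.3, with $K=\max\{1,C_0\sqrt{r_0(1)}\}$. ∎

Let $\alpha^*(r)$ be the largest $\alpha$ such that (1) holds for all standard budgets in $\mathbb R^r$ and all $t^2\ge\chi^2_{r,1-\alpha}$.

**Corollary 3.2.** *We have*
$$0.05\le\alpha^*(1)<0.077,\qquad\alpha^*(2)>0.03,\qquad\alpha^*(3)>0.07,$$
$$\inf_r\alpha^*(r)>0,\qquad\lim_{r\to\infty}\alpha^*(r)=1/2.$$

*Proof.* The lower bounds follow from Corollary 3.1, Theorem 3.2 and the central limit theorem for $\chi_r^2$. A standard triangular variable has $P(|S|>1.77)=(1-1.77/\sqrt6)^2=0.07695$, whereas $2\bar\Phi(1.77)=0.07673$. For $X=(U_1,\dots,U_r)$, the variable $(|X|^2-r)/\sqrt{2r}$ tends to $N(0,2/5)$. So (1) eventually fails at each level above $1/2$. ∎

**Corollary 3.3.** *Corollary 3.1 and Theorem 3.2 remain true if the budget has covariance matrix at most $I_r$. They also remain true if the $U_i$ are then replaced by independent symmetric unimodal variables supported in $[-\sqrt3,\sqrt3]$.*

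*Proof.* Add an independent normal vector to bring the covariance up to $I_r$. A budget is symmetric and log-concave, so by Anderson (1955) this cannot decrease $P(|X|>t)$. A symmetric unimodal input within the stated limits has the law of $B_iU_i$, with an independent $B_i\in[0,1]$. Condition on the $B_i$. ∎

## 4. Equivalence among participant laboratories

Let $\bar{\mathbf Y}_i\in\mathbb R^m$ be the vector of replica means of laboratory $i$. As in Anderson and Rubin (1949), form residuals at hypothesized values of the biases,
$$D_i=\bar{\mathbf Y}_i-\alpha_i\mathbf 1-\beta_i\bar{\mathbf Y}_1,\qquad i=2,\dots,p.$$
At the true biases $D_i=\bar{\mathbf e}_i-\beta_i\bar{\mathbf e}_1$, which is free of the $x_j$. The stacked vector $D$ is then a budget with a known covariance matrix $V$. Let $H$ be a nonrandom matrix with $r$ rows, which may depend on the hypothesized biases, such that $HVH^T$ is nonsingular. Define
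$$Q=(HD)^T(HVH^T)^{-1}HD.$$

**Theorem 4.1.** *Under the assumptions of Section 2, at the true biases,*
$$P(Q>\chi^2_{r,1-\alpha})\le\alpha\qquad\text{for all }\alpha\le\alpha^*(r),$$
*whatever the numbers of replicas and the true values.*

*Proof.* $(HVH^T)^{-1/2}HD$ is a standard budget. ∎

Three choices of $H$ are useful.

1. **One laboratory at one level.** Here $r=1$. For independent laboratories and $(\alpha_i,\beta_i)=(0,1)$, the event $Q>4$ is the usual signal $|E_n|>1$ with $k=2$. Its probability is at most $2\bar\Phi(2)\approx4.55\%$.

2. **Both biases of one laboratory.** Let $Z$ have two columns, a column of ones and a column of nominal values fixed in advance. Take $HD=Z^TV_i^{-1}D_i$, where $V_i$ is the covariance matrix of $D_i$. The set of $(\alpha_i,\beta_i)$ with $Q\le\chi^2_{2,1-\alpha}$ has coverage at least $1-\alpha$ for $\alpha\le0.03$. With at least two participants, Bonferroni regions are thus valid at any familywise level up to 5%.

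3. **All laboratories.** Stacking the vectors in item 2 gives $r=2(p-1)$. The test is valid at levels below an absolute constant, and at the 5% level once $p$ is large enough.

## 5. Application

In the data of Aoki et al. (2020), eight laboratories, including the reference, measured the power of an engine at nine speeds. The combined variances $\sigma^2_{ij}$ are reported, but their division between type A and type B is not. Whatever that division, the variance of a replica mean is at most $\sigma^2_{ij}$.

Assume that the laboratories are independent and that their errors are budgets. By Corollary 3.3, we may refer the 63 ratios
$$|\bar Y_{ij}-\bar Y_{1j}|\big/\sqrt{\sigma_{ij}^2+\sigma_{1j}^2}$$
to the normal Bonferroni point 3.36, with familywise error at most 5%.

At 6400 rpm the reference mean is 50.866 and the mean of laboratory 2 is 48.719. The variances are 0.2225 and 0.1711, so the ratio is 3.42. Equivalence of laboratory 2 is rejected even if its errors and those of the reference are entirely rectangular and common to all replicas.

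## 6. Discussion

For linear budgets of independent normal and rectangular inputs, a coverage factor $k\ge1.96$ always delivers at least its normal-theory coverage. No condition on the number of inputs or on a dominant component is needed. The same protection holds for chi-square statistics of every dimension below one universal level, and Corollary 3.2 identifies the limiting range of safe levels.

The constants $K$ and $r_0(\varepsilon)$ are not explicit. We conjecture that $\alpha^*(r)\ge0.05$ for every $r$, but have proved this only for $r=1$, $r=3$ and large $r$. The results do not cover estimated variances, U-shaped inputs or nonlinear measurement equations. Theorem 4.1 concerns statistics built from linear residuals, and makes no claim about Wald statistics based on maximum likelihood estimates.

## Appendix A. Proof of Theorem 3.1

### A.1. Preliminaries

Put $\psi_j(x)=E(G-x)_+^j$ and $h=\phi/\bar\Phi$. The function $h'$ increases and is less than one (Sampford, 1953). Since $h'(0.9)=0.788\ldots$,
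$$h'(x)=h(h-x)=\phi\psi_1/\bar\Phi^2\ge3/4\qquad(x\ge0.9).\tag{A1}$$

Let $\nu_j=-(\log\psi_j)''$ for $j=1,2$. Then $\nu_j/j$ is the squared coefficient of variation of the density proportional to $y^{j-1}e^{-xy-y^2/2}$ on $y>0$. In particular $\nu_1=\bar\Phi\psi_2/\psi_1^2-1$.

The mean of this density decreases with $x$. After rescaling to unit mean, the log ratio of the density at a larger $x$ to that at a smaller $x$ is therefore a convex quadratic. Their difference has sign pattern $+,-,+$, so $\nu_j$ increases. We use the values
$$\nu_1(0)>\tfrac12,\qquad\nu_1(1.24)>0.73,\qquad\nu_1(2)<0.821,\qquad\nu_2(0)>0.546.\tag{A2}$$

Let $k_b$ be the density of $bu+\sqrt{v-b^2/3}\,G+W'$, where $W'$ is an independent budget and $v>b^2/3$ is fixed. Differentiating the characteristic function gives
$$\partial k_b/\partial b=-(b^3/45)\,\tilde k_b^{(4)},\tag{A3}$$
where $\tilde k_b$ is obtained by giving $u$ the density $\frac{15}{16}(1-u^2)^2$.

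For a smooth scalar budget $W$ of variance $\sigma^2$ and $x\ge0$,
$$E(\sqrt3\sigma u-x)_+^2\le E(W-x)_+^2\le\sigma^2\psi_2(x/\sigma);\tag{A4}$$
compare Latała and Oleszkiewicz (1995). Indeed, by (A3), the derivative of $\int(y-x)_+^2k_b(y)dy$ is $2b^3\tilde k_b'(x)/45\le0$. Replacing the inputs one at a time by normal ones gives the upper bound. For the lower bound, unimodality gives $W=\rho u$ in law, with an independent $\rho\ge0$ and $E\rho^2=3\sigma^2$. Apply Jensen's inequality to $(\rho-x)_+^3/(6\rho)$, which is convex in $\rho^2$.

### A.2. The characteristic function

Write $\varphi(s)=Ee^{isS}$ and
$$\Delta(s)=e^{-s^2/2}-\varphi(s),\qquad m_k=\sum a_i^k,\qquad y=m_4s^4/180.$$
Note that $m_4\le3a^2$ and $m_4^2\le3m_6$.

For $0\le as\le\pi$, Euler's product gives $e^{s^2/2}\varphi(s)=\prod(1-w)e^w$, where $w$ runs through the numbers $(a_is/k\pi)^2\in[0,1]$. Their power sums of orders 2, 3 and 4 are $2y$, $m_6s^6/945$ and $m_8s^8/9450$. On $[0,1]$,
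$$1-w^2/2-w^3/3-w^4/6\le(1-w)e^w\le\min\{1-w^2/2,\ e^{-w^2/2-w^3/3}\}.$$
It follows that
$$1-\exp\Big(-y-\frac{m_6s^6}{2835}\Big)\le e^{s^2/2}\Delta(s)\le y+\frac{m_6s^6}{2835}+\frac{m_8s^8}{56700}.\tag{A5}$$
Applying the third Bonferroni inequality to $\prod(1-w^2/2)$, we also get
$$0\le e^{s^2/2}\Delta(s)-\Big(y-\frac{y^2}2\Big)\le\frac{m_6s^6}{2835}+\frac{m_8s^8}{32400}+\frac{y^3}6.\tag{A6}$$

For all $s\ge0$, the weighted arithmetic-geometric mean inequality gives
$$|\varphi(s)|\le e^{-s^2/2}+J(s),\qquad J(s)=\sum_{i:\,a_is>\pi}\frac{a_i^2}3\Big|\frac{\sin a_is}{a_is}\Big|^{3/a_i^2}.\tag{A7}$$
Treating $as\le\pi$ by (A5) and $as>\pi$ by (A7), we obtain
$$-J(s)\le\Delta(s)\le J(s)+2\pi^{-4}m_4s^4e^{-s^2/2}.\tag{A8}$$

**Lemma A.1.** *Let $a\le0.9$ and $\eta=m_6/m_4\le0.81$. In units of $10^{-5}m_4$,*
$$\Delta(1)\le356,\qquad\Delta(2)\ge1202+80\eta,\qquad300\le\Delta(3)\le500+390\eta\le816,\qquad\sum_{k\ge4}\frac{J(k)}k\le68.$$
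*The last term of (A8) at $s=k$, divided by $k$, sums to at most 46 units over $k\ge4$ and to at most 1 unit over $k\ge5$.*

*Proof.* The bounds at $s=1,3$ follow from (A5), since $m_4\le2.43$ and $m_8\le0.81m_6$.

At $s=2$ put $w=4m_4/45+0.006m_6\le0.09375m_4\le0.228$. Then
$$-\log(1-w)\le w+0.6w^2\le4m_4/45+0.022m_6,$$
and $0.022<64/2835$. So (A5) gives $\Delta(2)\ge e^{-2}w$.

The function $(kb)^{-3/b^2}/b^2$ increases on $\pi/k\le b\le0.9$, and $|\sin4b|\le0.443$ on $[\pi/4,0.9]$. Hence
$$\sum_{k\ge4}\frac{J(k)}k\le\frac{m_4}{2.43}\Big\{\frac14\Big(\frac{0.443}{3.6}\Big)^{3.7}+\int_{4.5}^\infty(0.9s)^{-3.7}\frac{ds}s\Big\}<0.00068\,m_4.$$
The last assertion is a direct summation. ∎

We now prove (i), (ii) and (iii), in this order, by induction on $N$. The case $N=0$ is trivial, so we may assume all three statements for $W/\sigma$.

### A.3. The density

Let $t\ge\sqrt7$ and $x=(t-a)/\sigma$. By Cauchy–Schwarz, $x\ge\sqrt{t^2-3}\ge2$.

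*Case $a\ge2/3$.* By (ii) for $W/\sigma$,
$$f(t)\le P(W>t-a)/(2a)\le\bar\Phi(x)/(2a).$$
The ratio of this bound to $\phi(t)$ decreases in $t$, because (A1) gives
$$\sigma t=\sigma^2x+\sigma\sqrt{3-3\sigma^2}\le(x+\sqrt{x^2+3})/2\le h(x).$$
We may therefore take $t=\sqrt7$.

Now $\partial x/\partial a=(at/3-1)/\sigma^3$, so the bound decreases in $a$ for $a\ge3/t$. For $2/3\le a\le3/t$ we have $x<2.145$ and $h(x)<2.51$. Thus $ah(x)(1-at/3)\le1-a^2/2\le\sigma^3$, and the bound decreases there too. At $a=2/3$ it is below $0.01201$, whereas $\phi(\sqrt7)>0.01204$.

*Case $a<2/3$ and $x\ge\sqrt7$.* By (i) for $W/\sigma$, $f(t)$ is at most the density of $au+\sigma G$ at $t$. Apply (A3) with $v=1$ and $W'=0$. For $b\le a$ we have $(t-b)/\sqrt{1-b^2/3}\ge\sqrt7$, and $\phi^{(4)}>0$ beyond $\sqrt7$. So $k_a(t)\le k_0(t)=\phi(t)$.

*Case $a<2/3$ and $x<\sqrt7$.* Then $7\le t^2\le9.7$ and $m_4\le4/3$. We use
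$$\phi(t)-f(t)=\frac1\pi\int_0^\infty\Delta(s)\cos ts\,ds,\qquad\frac1\pi\int_0^\infty s^{2j}e^{-s^2/2}\cos ts\,ds=(-1)^jH_{2j}(t)\phi(t).$$
The right side of (A6) is at most $m_4\Pi(s)/180$, where
$$\Pi(s)=0.0283s^6+0.0011s^8+9.2\cdot10^{-6}s^{12}.$$

For $s>\pi/a$ we have $y>1/2$, and (A7) gives
$$|\Delta(s)-e^{-s^2/2}(y-y^2/2)|\le e^{-s^2/2}(3y+y^2/2)+J(s).$$
After integration and multiplication by $180/(\pi m_4)$, these two terms contribute at most
$$\frac1\pi\int_{3\pi/2}^\infty\Big(3s^4+\frac{s^8}{270}\Big)e^{-s^2/2}ds<0.0033,\qquad\max_{b\le2/3}\frac{30\,(0.22)^{3/b^2-2}}{\pi^2b^3}<0.0078.$$
The second estimate uses $|\sin s/s|\le0.22$ for $s\ge\pi$, and $\int_\pi^\infty(\sin s/s)^2ds\le1/(2\pi)$.

Since $\cos\vartheta\ge-\frac14(1-\cos\vartheta)^2$, we obtain
$$\frac{180}{m_4}(\phi-f)(t)\ge\Big(H_4-\frac{m_4}{360}H_8\Big)\phi-\frac1\pi\int_0^\infty\Pi(s)e^{-s^2/2}\Big(\frac38-\frac{\cos ts}2+\frac{\cos2ts}8\Big)ds-0.0111.$$
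The constant $3/8$ contributes less than $0.0951$. By $|H_n(t)|\le\sqrt{n!}\,e^{t^2/4}$ (Indritz, 1961), the term in $s^{12}\cos ts$ contributes less than $0.0070$, and the terms in $\cos2ts$ less than $0.0001$. Therefore
$$\frac{180}{m_4}(\phi-f)(t)\ge\Big\{H_4-0.01415H_6+\Big(0.00055-\frac{m_4}{360}\Big)H_8\Big\}\phi-0.1133.$$

On $7\le t^2\le9.7$, as functions of $t^2$, $H_6$ is convex and $H_8$ is decreasing. The endpoint values give $H_6\le-77$ and $-920\le H_8\le252$. So the expression in braces exceeds $H_4$. Finally, $H_4\phi$ is log-concave in $t^2$ and exceeds $0.1204$ at both endpoints. This proves (i).

### A.4. The tail

By (i) we may assume $z_*\le t\le\sqrt7$.

*Case $a\le0.9$.* Extend $\mathbf 1\{|y|>t\}$ periodically from $[-\pi,\pi]$. This only lowers the function, and only where $f\le\phi$. The Fourier series of the extension therefore gives
$$\pi\{P(S>t)-\bar\Phi(t)\}\le\sum_{k\ge1}\frac{\sin kt}k\Delta(k)\le\sum_{k=1}^3\frac{\sin kt}k\Delta(k)+e.$$
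By (A8) and Lemma A.1 we may take $e=114$ units on $[z_*,3\pi/4]$. We may take $e=69$ units on $[3\pi/4,\sqrt7]$, where $\sin4t\le0$.

With $\gamma=\cos t$, the right side divided by $\sin t$ is
$$\Delta(1)+\gamma\Delta(2)+\tfrac13(4\gamma^2-1)\Delta(3)+e/\sqrt{1-\gamma^2}.$$
This is convex in $\gamma$, so it suffices to check the endpoints.

| $t$ | Upper bound for the right side, in units |
|---|---|
| $z_*$ | $0.9253(356)-0.3510(1202)-0.1308(300)+114<-17$ |
| $3\pi/4$ | $0.7072(356)-0.5(1202)+0.2358(816)+114<-42$ |
| $\sqrt7$ | $0.4758(356)-0.4184(1202+80\eta)+0.3322(500+390\eta)+69<-20$ |

*Case $a>0.9$.* With $x=(t-a)/\sigma\ge\sqrt{t^2-3}>0.917$,
$$P(S>t)\le\frac\sigma{2a}E(W/\sigma-x)_+.\tag{A9}$$

If $x\ge1$, then (iii) for $W/\sigma$ bounds this by $1.02\,\sigma\psi_1(x)/(2a)$. For fixed $t$ the latter decreases in $a$, since by (A1)
$$\frac{a^2\phi(x)}{3\sigma}+\sigma\psi_1(x)\ge2a\sqrt{\phi(x)\psi_1(x)/3}\ge a\bar\Phi(x).$$
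So take $a=0.9$ and $\sigma^2=0.73$. At $t=z_*$ we have $x=1.24059$ and $\psi_1(x)=0.05159$, and the bound is below $0.02499$. Its logarithmic derivative in $t$ is below $-2.43$ there, while that of $\bar\Phi$ is above $-2.34$. By (A2) its second logarithmic derivative stays below $-1$, while that of $\bar\Phi$ stays above $-1$. This proves (ii) when $x\ge1$.

If $x<1$, then $t<2$. Gauss's inequality for unimodal laws gives $P(W/\sigma>x)\le0.24$. By (iii) at the point 1, it follows that $E(W/\sigma-x)_+\le0.085+0.24(1-x)$. Hence
$$2aP(S>t)\le0.325\sigma+0.24(a-t)<0.0455a<2a\bar\Phi(t).$$
The middle step uses $0.325\sigma+0.1945a\le0.4682<0.24t$, by Cauchy–Schwarz. This proves (ii).

### A.5. The mean excess

By (ii) we may assume $1\le t\le2$.

*Case $a\le0.9$.* Extend $(|y|-t)_+$ periodically as above. With $\gamma=\cos t$, and in the units of Lemma A.1,
$$\pi\{E(S-t)_+-\psi_1(t)\}\le\sum_{k\ge1}\frac{\cos kt-(-1)^k}{k^2}\Delta(k)\le(1+\gamma)\Big\{356-601(1-\gamma)+\frac{816}9(2\gamma-1)^2\Big\}+35.$$
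The expression in braces is convex in $\gamma$. At $t=1,\ 1.1,\ 1.3,\ 2$ it is below $81,\ 29,\ -64,\ -190$, respectively. So the right side is at most 160 on $[1,1.1]$, at most 80 on $[1.1,1.3]$, and negative on $[1.3,2]$. Since $m_4\le2.43$, $\psi_1(1.1)>0.068$ and $\psi_1(1.3)>0.045$, (iii) follows.

In the remaining cases we use $E(S-t)_+\le E(W+a-t)_+^2/(4a)$.

*Case $0.9<a\le t$.* By (A4) the bound is at most $B=\sigma^2\psi_2(x)/(4a)$, where $x=(t-a)/\sigma\ge0$. It decreases in $a$, because $\nu_1\ge1/2$ implies
$$2a\sigma\psi_1\le\tfrac23a^2\bar\Phi+\sigma^2\psi_2.$$
Take $a=0.9$. At $t=1$, the function $\log(B/\psi_1(t))$ is below $0.006$ and has derivative below $-0.039$. By (A2), its second derivative on $[1,2]$ is below $0.821-0.546/0.73<0.074$. Hence $B\le1.007\,\psi_1(t)$.

*Case $a>t$.* Put $b=\sqrt3\sigma$ and $w=a-t$. By symmetry and (A4),
$$E(W+w)_+^2=w^2+\sigma^2-E(W-w)_+^2\le E(bu+w)_+^2.$$

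If $w\le b$, the resulting bound is $(A-t)^3/\{12(A^2-3)\}$, with $A=a+b\in[\sqrt{6-t^2},\sqrt6]$. It increases in $A$, since $A^2+2At\ge9$ there for $1\le t\le\sqrt3$. So it is at most $(\sqrt6-t)^3/36$.

If $w\ge b$, the bound is $\{(a-t)^2+1-a^2/3\}/(4a)$, which is convex in $a$. Its maximum is attained at $w=b$, already treated, or at $a=\sqrt3$, where it equals $(\sqrt3-t)^2/(4\sqrt3)$.

The ratios of these two final bounds to $\psi_1(t)$ are below $1.016$ at $t=1$. They have negative derivative there, and are log-concave on $[1,\sqrt3)$ by (A2). This proves (iii) and completes the induction. ∎

## Appendix B. Proof of Theorem 3.2

### B.1. The moment generating function of $|X|^2$

Take $\Gamma=0$ and all $v_i\ne0$, so that $\sum v_iv_i^T=I_r$. Put
$$\ell_i=|v_i|^2\le1,\qquad q=\sum\ell_i^2,\qquad\kappa=q/r\in(0,1].$$
Let $g$ be standard normal in $\mathbb R^r$ and $b_i=v_i^Tg$. Then $\sum\ell_i=r$ and $\sum b_i^2=|g|^2$. The geometric Brascamp–Lieb inequality (Ball, 1989) states that, for $f_i\ge0$,
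$$E\prod f_i(b_i)\le\prod\big\{Ef_i(\sqrt{\ell_i}\,G)^{1/\ell_i}\big\}^{\ell_i}.\tag{B1}$$

Let $\Lambda(z)=Ee^{z|X|^2/2}$. For $\Re\eta>-1$, compute $E\exp(\xi g^TX-\eta|g|^2/2)$ in both orders. This gives
$$\Lambda\Big(\frac{\xi^2}{1+\eta}\Big)=(1+\eta)^{r/2}\,E\Big[e^{-\eta|g|^2/2}\prod\operatorname{shc}(\sqrt3\,\xi b_i)\Big].\tag{B2}$$
In particular, for $\Re z<1$ and $\zeta=z/(1-z)$,
$$\Lambda(z)=(1-z)^{-r/2}A(\zeta),\qquad A(\zeta)=E\prod F(\zeta b_i^2),\qquad F(w)=e^{-w/2}\operatorname{shc}\sqrt{3w}.$$
The product is $e^{-R(\zeta)}$, with $R$ given by (3) for $a_i=\sqrt3b_i$.

For $w>0$, the function $-\log F(w)$ is comparable to $\min(w^2,w)$. It equals $w^2/20+O(w^3)$ and has derivative $O(w)$. Hence, for $0<\zeta\le C_0$,
$$cq\zeta^2\le ER\le(ER^2)^{1/2}\le Cq\zeta^2,\qquad ER=\tfrac3{20}q\zeta^2+O(q\zeta^3),\qquad\operatorname{Var}R\le Cq\zeta^4.\tag{B3}$$
The variance bound is the Gaussian Poincaré inequality, combined with $|\sum c_iv_i|^2\le\sum c_i^2$.

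For complex $w$ we have $\log|F(w)|\le C\min(|w|^2,|w|)$. Telescoping twice gives
$$\Big|\prod F(\zeta b_i^2)-1+\frac{\zeta^2}{20}\sum b_i^4\Big|\le C\Big\{|\zeta|^3\sum b_i^6+|\zeta|^4\Big(\sum b_i^4\Big)^2\Big\}\exp\Big(C\sum\min(|\zeta|^2b_i^4,|\zeta|b_i^2)\Big).$$
For $|\zeta|\le c$, (B1) bounds the second moment of the exponential by $e^{Cq|\zeta|^2}$. By Cauchy–Schwarz,
$$\big|1-A(\zeta)-\tfrac3{20}q\zeta^2\big|\le C(q|\zeta|^3+q^2|\zeta|^4)\,e^{Cq|\zeta|^2}\qquad(|\zeta|\le c).\tag{B4}$$

**Lemma B.1.** *Fix $y_0>0$. Along any sequence with $r\to\infty$ and $\kappa\to0$, eventually*
$$|\Lambda(z)-(1-z)^{-r/2}|\le Cqr^2(1-z_0)^{-r/2}(1+y^2)^{2-r/6}$$
*for all $z=z_0+iy$ with $0\le z_0\le1-1/C_0$ and $|y|\ge y_0$.*

*Proof.* Use (B2) with $\eta=iy$ and $\xi^2=z(1+iy)$. Since $z_0+y^2\le|\xi|^2\le(1+z_0^2)/2+y^2$, we have
$$(\Re\xi)^2\le(1+z_0)^2/4\le1-c,\qquad(\Im\xi)^2\ge y^2.$$
Subtract the corresponding identity for a normal vector. Apply Lemma 3.2(a), the bound $\sum b_i^4\le q|g|^4\le Cqr^2e^{|g|^2/r}$, and (B1). The difference is at most $Cqr^2(1+y^2)^2\prod\Theta(\ell_i)^{\ell_i}$, where
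$$\Theta(\ell)=(1+y^2)^{1/4}\,E\big[e^{G^2/r}\mu(\sqrt{3\ell}\,\xi G)^{1/\ell}\big].$$

By Lemma 3.2(a) and Bernoulli's inequality, for large $r$ the integrand is at most $e^{(1-c)G^2/2}(1+cy^2G^2)^{-1/2}$. Its expectation is $O(\log(2+|y|)/(1+|y|))$. Hence $\Theta(\ell)\le C(1+y^2)^{-1/5}$ for all $\ell\le1$. This settles $|y|\ge y_1$ for a constant $y_1$.

For $|y|\le y_1$, dominated convergence shows that, uniformly as $\ell\to0$ and $r\to\infty$,
$$\Theta(\ell)\to(1+y^2)^{1/4}(1-z_0+y^2)^{-1/2}\le(1-z_0)^{-1/2}(1+y^2)^{-1/4}.$$
For fixed $\ell_0>0$, the indices with $\ell_i>\ell_0$ have total weight at most $\kappa r/\ell_0=o(r)$. They cost a factor $e^{o(r)}$, which is absorbed because $|y|\ge y_0$. ∎

### B.2. Conclusion of the proof

Suppose that the first assertion of Theorem 3.2 fails. By Lemma 3.3 there are counterexamples with $r\to\infty$ and $r+\varepsilon\sqrt r\le t^2\le C_0r$. Put
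$$z_0=1-r/t^2,\qquad\zeta_0=t^2/r-1,\qquad u=\zeta_0\sqrt{r/2},\qquad M=e^{-z_0t^2/2}(1-z_0)^{-r/2}.$$
Passing to a subsequence, let $\kappa\to\kappa_*\in[0,1]$ and $u\to u_*\in(0,\infty]$. We show in each case that (1) eventually holds.

*Case $\kappa_*>0$ and $u_*<\infty$.* For fixed $s>0$ and $z=s\sqrt{2/r}$, (B3) gives $A(\zeta)\to e^{-0.3\kappa_*s^2}$. The variables $(|X|^2-r)/\sqrt{2r}$ have mean zero and variance at most one, and their moment generating functions converge for $s>0$. They therefore tend in law to $N(0,1-0.6\kappa_*)$. The limiting tail at $u_*>0$ is strictly below $\bar\Phi(u_*)$.

*Case $\kappa_*>0$ and $u_*=\infty$.* By (B3) and Chebyshev's inequality, $A(\zeta_0)=O(u^{-2})$. Markov's inequality then gives $P(|X|>t)=O(M/u^2)$. On the other hand, integrating the chi-square density over $[t^2,t^2+1/z_0]$ and using Stirling's formula gives $P(\chi_r^2>t^2)\ge cM/u$.

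When $\kappa_*=0$, we invert along $z=z_0+i(1-z_0)\tau$:
$$P(\chi^2_r>t^2)-P(|X|>t)=\frac M{2\pi}\int e^{-ir\tau/2}(1-i\tau)^{-r/2}\,\frac{1-A(\zeta)}{\zeta_0+i\tau}\,d\tau,\qquad\zeta=\frac{\zeta_0+i\tau}{1-i\tau}.$$
Fix a small $\tau_0>0$. By Lemma B.1, the integral of the modulus over $|\tau|\ge\tau_0$ is $O(\kappa e^{-cr})$.

*Case $\kappa_*=0$ and $u_*<\infty$.* Substitute $\tau=s\sqrt{2/r}$ on $|\tau|<\tau_0$. By (B4) and dominated convergence, the integral divided by $\kappa$ tends to
$$0.3\int(u_*+is)e^{-s^2/2}ds=0.3\sqrt{2\pi}\,u_*>0.$$

*Case $\kappa_*=0$ and $u_*=\infty$.* Let $\delta=1-A(\zeta_0)$. By (B3) and the Paley–Zygmund inequality, $\delta\ge c\min(1,\kappa u^2)\ge c\kappa$.

For $|\tau|\le\zeta_0/(2C_0)$ we have $|\zeta-\zeta_0|\le C_0|\tau|\le\zeta_0/2$. Averaging Lemma 3.2(b) over $g$ gives $1-A(\zeta)=\delta(1+O(|\tau|/\zeta_0))$. This range therefore contributes $(\sqrt{2\pi}+o(1))\,\delta/u$.

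For $\zeta_0/(2C_0)<|\tau|<\tau_0$ we have $|\zeta|\le C|\tau|$, and (B4) bounds the integrand by $Cq|\tau|e^{-r\tau^2/8}$. This range contributes $O(\kappa e^{-cu^2})$.

Since $u\le C\sqrt r$, both error terms are $o(\delta/u)$. The integral is thus eventually positive, and this final contradiction proves the theorem. ∎
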